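# A short proof of consistent spectrum estimation for trace class data augmentation algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chakraborty and Khare showed that the spectrum of a trace class Data Augmentation operator is consistently estimated by the eigenvalues of a simulated random matrix. Their proof rests on a theorem of Adamczak and Bednorz, which in turn needs regeneration and a strong law for $U$-statistics of Markov chains. We give a short, self-contained proof in which the only limit theorem for Markov chains is the ordinary law of large numbers. The matrix is close to a Gram matrix. In the limit, no eigenvalue of this Gram matrix falls below its target, while the sum of the eigenvalues converges to the sum of the targets. These two facts force the whole spectrum to converge. As a supplement, we show that the variance condition in the theorem can be dropped after one step of burn-in.

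**MSC 2010 subject classifications:** Primary 60J22; secondary 62F15.

**Keywords and phrases:** Data Augmentation, trace class Markov operators, Gram matrices, Scheffé's lemma.

## 1. Introduction

The Data Augmentation (DA) algorithm is a standard Markov chain Monte Carlo method for approximating an integral $\pi g=\int g\,d\Pi$ when the distribution $\Pi$ cannot be sampled directly. Let $f(x,z)$ be a probability density on the product of two $\sigma$-finite measure spaces $(\mathscr X,\nu)$ and $(\mathcal Z,\zeta)$. Denote its marginal distributions by $\Pi$ and $\Pi^*$, with positive densities $\pi$ and $\pi^*$, and its conditional densities by $f_{X|Z}$ and $f_{Z|X}$. The DA chain $(X_j)_{j\ge0}$ has transition density
$$
k(x,y)=\int_{\mathcal Z} f_{X|Z}(y\mid z)\,f_{Z|X}(z\mid x)\,d\zeta(z).
$$
Its Markov operator $(Kg)(x)=\int k(x,y)g(y)\,d\nu(y)$ is a positive self-adjoint contraction on $L^2(\Pi)$. We consider the case where $K$ is trace class, that is, compact with summable eigenvalues. Write $\lambda(K)=(\lambda_0,\lambda_1,\dots)$ for the positive eigenvalues $1=\lambda_0\ge\lambda_1\ge\cdots$, listed with multiplicity and followed by zeros if there are finitely many. These numbers govern the mixing of the chain, but they are seldom known.

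Koltchinskii and Giné (2000) estimated the spectrum of an integral operator from a kernel matrix built on an IID sample. Adamczak and Bednorz (2015) allowed the sample to be a Harris ergodic Markov chain. Because $k$ is usually intractable, Chakraborty and Khare (2019), henceforth CK, replaced the matrix entries by Monte Carlo averages. Their main result, Theorem 3.1, says that the estimator remains consistent. (All references to CK are to the arXiv version.)

The hard part of that result is the convergence of the exact kernel matrix. CK obtain it by checking a domination condition and invoking Theorem 2.1 of Adamczak and Bednorz. The proof of that theorem uses the regeneration construction, a strong law for $U$-statistics of Markov chains, a Marcinkiewicz–Zygmund law, and a finite rank approximation whose remainder must be controlled. We know of no other published proof of CK's theorem.

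A second route could be assembled from work on positive definite kernels, where a Gram matrix is traded for an empirical covariance operator. See Rosasco, Belkin and De Vito (2010), Adamczak and Bednorz (2015, Section 6) and, for stationary ergodic data, Mollenhauer, Klus, Schütte and Koltai (2020). That route needs an ergodic theorem for operator-valued functions and the infinite-dimensional Hoffman–Wielandt inequality of Bhatia and Elsner (1994).

Our objective is to prove CK's theorem in full without any of these tools. The simplification is that a one-sided bound on each eigenvalue is enough. The infinite-dimensional remainder is positive semidefinite, so it can be discarded without being estimated. The trace, which is an ordinary ergodic average, supplies the other side. Every law of large numbers we use is scalar, and every perturbation bound concerns finite matrices.

Several ingredients are borrowed. The Gram matrix viewpoint comes from the papers just cited, and the finite rank computation is essentially that of Koltchinskii and Giné and of Adamczak and Bednorz. The passage from lower bounds and total mass to $\ell_1$ convergence is the argument of Scheffé (1947), which has well-known analogues for trace ideals (Simon, 2005, Chapter 2). The variance bound (A3) for the Monte Carlo error is CK's, and we rederive it.

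Section 2 treats the exact kernel matrix. Section 3 states CK's theorem, its version for unnormalized densities, and an extension that needs no variance condition. Section 4 applies the extension to two of CK's examples, and Section 5 contains a brief discussion. The proofs are collected in the Appendix. The proof of the main theorem consists of Appendices A and B.1.

## 2. The Exact Random Matrix Approximation

Throughout, the chain is assumed to be Harris ergodic. CK use this assumption implicitly, as a hypothesis of the theorem they invoke, and some such assumption is necessary. For example, if $Z=X$ is uniform on two points, the chain never moves and the largest estimated eigenvalue tends to 2.

For a symmetric $m\times m$ matrix $A$, let $\lambda(A)$ be the sequence of its eigenvalues $\lambda_0(A)\ge\dots\ge\lambda_{m-1}(A)$, followed by zeros. CK compare spectra in the distance
$$
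\delta_2(a,b)=\inf_\sigma\Big[\sum_i (a_i-b_{\sigma(i)})^2\Big]^{1/2}\le\|a-b\|_2,
$$
where $\sigma$ ranges over permutations. It therefore suffices to prove convergence in $\ell_2$.

Besides elementary Hilbert space theory, we use three textbook facts.

- **Law of large numbers (LLN).** If $\pi|g|<\infty$, then $m^{-1}\sum_{j<m}g(X_j)\to\pi g$ almost surely, for every initial distribution (Meyn and Tweedie, 1993, Chapter 17).
- **Monotonicity.** If $A$ and $B$ are symmetric matrices and $A-B$ is positive semidefinite, then $\lambda_i(A)\ge\lambda_i(B)$ for all $i$ (Horn and Johnson, 2013, Section 4.3).
- **Hoffman–Wielandt inequality.** For symmetric matrices of the same size, $\|\lambda(A)-\lambda(B)\|_2\le\|A-B\|_{\rm F}$, where $\|\cdot\|_{\rm F}$ is the Frobenius norm (Hoffman and Wielandt, 1953).

Define
$$
r(x,z)=\frac{f(x,z)}{\pi(x)\pi^*(z)}=\frac{f_{X|Z}(x\mid z)}{\pi(x)}=\frac{f_{Z|X}(z\mid x)}{\pi^*(z)},
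$$
so that $\int r(x,z)\,d\Pi(x)=\int r(x,z)\,d\Pi^*(z)=1$. The transition density with respect to $\Pi$ is then
$$
h(x,y):=\frac{k(x,y)}{\pi(y)}=\int r(x,z)\,r(y,z)\,d\Pi^*(z). \tag{1}
$$
Thus $K=TT^*$, where $T:L^2(\Pi^*)\to L^2(\Pi)$ is the conditional expectation operator $(Te)(x)=\int r(x,z)e(z)\,d\Pi^*(z)$.

The trace of $TT^*$ is the squared Hilbert–Schmidt norm of $T$, which is the squared $L^2$ norm of its kernel. Hence
$$
\tau:=\sum_i\lambda_i=\iint r^2\,d\Pi\,d\Pi^*=\int h(x,x)\,d\Pi(x), \tag{2}
$$
and $K$ is trace class exactly when these integrals are finite (see also Qin, Hobert and Khare, 2019, Theorem 2).

For the indices with $\lambda_i>0$, choose orthonormal eigenfunctions $\phi_i$ of $K$, with $\phi_0=1$, and put $e_i=\lambda_i^{-1/2}T^*\phi_i$. Since $K=TT^*$,
$$
\text{the } e_i \text{ are orthonormal in } L^2(\Pi^*),\qquad Te_i=\sqrt{\lambda_i}\,\phi_i. \tag{3}
$$

Let $H_m$ be the matrix indexed by $0\le j,j'<m$ with off-diagonal entries $h(X_j,X_{j'})/m$ and zero diagonal. The following result is the DA case of the theorem of Adamczak and Bednorz. Appendix A proves it directly from (1)–(3).

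**Theorem 2.1.** *If $K$ is trace class, then for every initial distribution, $\|\lambda(H_m)-\lambda(K)\|_2\to0$ almost surely as $m\to\infty$.*

## 3. The Monte Carlo Based Random Matrix Approximation for DA Markov Chains

### 3.1. Consistency of the MCRMA Method

By (1), $h(x,y)$ is the mean of $r(y,Z)$ when $Z$ has density $f_{Z|X}(\cdot\mid x)$. The Monte Carlo random matrix approximation (MCRMA) replaces this mean by a sample average.

> **Algorithm 3.1** (the MCRMA method of CK).
>
> *Step 0.* Run the chain to obtain $\Phi_m=(X_0,\dots,X_{m-1})$.
>
> *Step 1.* Given $\Phi_m$, draw independent variables $Z^{(j)}_l\sim f_{Z|X}(\cdot\mid X_j)$ for $0\le j\le m-2$ and $1\le l\le N$.
>
> *Step 2.* For $j<j'$, compute
> $$\hat h_{jj'}=\frac1N\sum_{l=1}^N\frac{f_{X|Z}(X_{j'}\mid Z_l^{(j)})}{\pi(X_{j'})}=\frac1N\sum_{l=1}^N r\big(X_{j'},Z^{(j)}_l\big).$$
> Let $\hat H_m^{(N)}$ be the symmetric matrix with zero diagonal and entries $\hat h_{jj'}/m$ above it.
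>
> *Step 3.* Report $\lambda(\hat H_m^{(N)})$.

Nothing is assumed about how the latent samples for different pairs $(m,N)$ are related. They may be reused or drawn afresh. Given $\Phi_m$, each summand in Step 2 has second moment $v(X_j,X_{j'})$, where
$$
v(x,y)=\int\left(\frac{f_{X|Z}(y\mid z)}{\pi(y)}\right)^2 f_{Z|X}(z\mid x)\,d\zeta(z)=\int r(y,z)^2\,r(x,z)\,d\Pi^*(z). \tag{4}
$$

**Theorem 3.1** (CK, Theorem 3.1). *Let the chain have any initial distribution.*

**(I)** *If $\mathscr X$ is finite, then $\delta_2(\lambda(\hat H_m^{(N)}),\lambda(K))\to0$ almost surely as $m\to\infty$ and $N\to\infty$, with no relation imposed between $m$ and $N$.*

**(II)** *For general $\mathscr X$, let $N=N(m)$ and suppose that*

- (A) *$K$ is trace class, and*
- (B) *(variance condition) $M:=\sup_{0\le j<j'}\mathrm E\,v(X_j,X_{j'})<\infty$.*

*Then*

- (i) *(weak consistency) if $N(m)\to\infty$, then $\delta_2(\lambda(\hat H_m^{(N)}),\lambda(K))\to0$ in probability;*
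- (ii) *(strong consistency) if $\sum_m1/N(m)<\infty$, then $\delta_2(\lambda(\hat H_m^{(N)}),\lambda(K))\to0$ almost surely.*

**Remark 3.1.** CK write the expectation in (B) as an integral against the joint density of $(X_j,X_{j'})$. The form above agrees with theirs and also allows a fixed starting point.

**Remark 3.2.** CK's argument for (I) treats $\hat h_{jj'}$ as a function of the two states $X_j$ and $X_{j'}$. This is valid if one latent sequence is kept for each state, since only finitely many sample means are then involved. In Algorithm 3.1, however, every visit to a state receives its own sample. We handle this by a short counting argument. It uses only the boundedness of $r$, so it also applies when $\mathcal Z$ is finite.

### 3.2. MCRMA with an Unknown Normalizing Constant

Suppose that $\pi=\eta/c$, where $\eta$ is known and $c>0$ is not. CK then carry out Step 2 with $\eta$ in place of $\pi$, and with the divisor $m+1$ in place of $m$. Call the resulting matrix $\hat S_m^{(N)}$.

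**Theorem 3.2** (CK, Theorem 3.2). *Theorem 3.1 remains true with $\lambda(\hat S_m^{(N)})/\lambda_0(\hat S_m^{(N)})$ in place of $\lambda(\hat H_m^{(N)})$. The ratio may be defined arbitrarily when its denominator is zero.*

### 3.3. MCRMA without the Variance Condition

The next result appears to be new. It plays no part in the proofs of the preceding theorems.

**Theorem 3.3.** *Suppose that $K$ is trace class and that $X_0$ has a density with respect to $\nu$. Then conclusions (i) and (ii) of Theorems 3.1 and 3.2 hold without condition (B).*

**Remark 3.3.** Whatever the starting point, $X_1$ has a density. Discarding one iteration therefore ensures the hypothesis on $X_0$.

## 4. Illustrations

### 4.1. Toy Example: The Normal-Normal Chain

Consider the DA chain with $Z\mid X=x\sim \mathrm N(x/2,1/8)$ and $X\mid Z=z\sim \mathrm N(z,1/4)$, for which $\Pi=\mathrm N(0,1/2)$. CK (Section 4.1) use it as a test case and state that it satisfies (A) and (B). In fact, only the first condition holds.

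**Proposition 4.1.** *The normal-normal chain is trace class with $\tau=2$, but (B) fails for every initial distribution.*

CK's simulation uses a burn-in, so Theorem 3.3 supplies the consistency guarantee for their experiment.

### 4.2. Infinite State Space Application: The Pólya-Gamma Sampler

CK prove in their Theorem 4.1 that the logistic regression sampler of Polson, Scott and Windle (2013) is trace class under any proper normal prior. In their Theorem 4.2 they verify (B) by a longer calculation, assuming an exponential moment for the initial distribution. By Theorem 3.3, the trace class property alone gives consistency for every initial density.

## 5. Discussion

The proof exploits the representation (1) of a DA kernel as an inner product. This makes the discarded remainder positive semidefinite and lets the trace control the entire spectrum. The argument therefore does not recover the theorem of Adamczak and Bednorz for indefinite kernels, which MCRMA does not need. Like the original proof, it gives no rate of convergence for $\lambda(H_m)$.

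# Appendix

## A. Proofs for Section 2

**Proof of Theorem 2.1.** By conditioning, we may assume that $X_0=x_0$ is fixed. For $j\ge1$, the variable $X_j$ has a density, so it almost surely avoids any given $\Pi$-null set. In particular, by (2), $\psi_j:=r(X_j,\cdot)$ lies in $L^2(\Pi^*)$. This may fail at $x_0$, so we set $\psi_0=0$. Consider the positive semidefinite matrix
$$
G_m=\frac1m\big(\langle\psi_j,\psi_{j'}\rangle\big)_{0\le j,j'<m}.
$$
All limits below hold almost surely, and only countably many applications of the LLN are involved.

*Step 1: no eigenvalue of $G_m$ is too small.* Fix $i$ with $\lambda_i>0$. Let $U_m$ be the $m\times(i+1)$ matrix with entries $m^{-1/2}\langle\psi_j,e_l\rangle$, for $0\le j<m$ and $0\le l\le i$. For $u\in\mathbb R^m$, Bessel's inequality applied to $m^{-1/2}\sum_ju_j\psi_j$ reads
$$
u^TG_mu\ge u^TU_mU_m^Tu .
$$
By (3), $\langle\psi_j,e_l\rangle=\sqrt{\lambda_l}\,\phi_l(X_j)$ for $j\ge1$, so the LLN gives $U_m^TU_m\to\operatorname{diag}(\lambda_0,\dots,\lambda_i)$. Hence, by monotonicity,
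$$
\lambda_i(G_m)\ge\lambda_i(U_mU_m^T)=\lambda_i(U_m^TU_m)\to\lambda_i. \tag{A1}
$$

*Step 2: the trace forces convergence.* Since $|t|=2t_+-t$,
$$
\sum_i|\lambda_i-\lambda_i(G_m)|=2\sum_i\big(\lambda_i-\lambda_i(G_m)\big)_++\big(\operatorname{trace}G_m-\tau\big). \tag{A2}
$$
The $i$th term of the sum on the right is at most $\lambda_i$, and it tends to zero by (A1). That sum therefore tends to zero by dominated convergence. Also, $\operatorname{trace}G_m=m^{-1}\sum_{1\le j<m}h(X_j,X_j)\to\tau$ by (2) and the LLN. Thus $\lambda(G_m)\to\lambda(K)$ in $\ell_1$, and hence in $\ell_2$.

*Step 3: $H_m$ is close to $G_m$.* By (1), the two matrices differ only on the diagonal and in row and column $0$. For $j\ge1$, put $a_j=h(X_j,X_j)+2h(x_0,X_j)\ge0$. By the LLN, the averages of the $a_j$ converge to $\tau+2$. Hence $a_m/m\to0$, and so $\max_{1\le j<m}a_j/m\to0$. Therefore
$$
\|H_m-G_m\|_{\rm F}^2\le\frac1{m^2}\sum_{1\le j<m}a_j^2\le\Big(\max_{1\le j<m}\frac{a_j}m\Big)\Big(\frac1m\sum_{1\le j<m}a_j\Big)\to0 .
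$$
The Hoffman–Wielandt inequality completes the proof. $\square$

## B. Proofs for Section 3

### B.1. Proof of Theorem 3.1

In both cases $K$ is trace class. Put $\Delta_{m,N}=\|\hat H_m^{(N)}-H_m\|_{\rm F}^2$. By the Hoffman–Wielandt inequality,
$$
\|\lambda(\hat H_m^{(N)})-\lambda(K)\|_2\le\Delta_{m,N}^{1/2}+\|\lambda(H_m)-\lambda(K)\|_2 .
$$
In view of Theorem 2.1, it remains to show that $\Delta_{m,N}\to0$ in the stated sense. Write
$$
\Delta_{m,N}=\frac1m\sum_{j<m}W_j,\qquad W_j=\frac2m\sum_{j':\,j<j'<m}\big(\hat h_{jj'}-h(X_j,X_{j'})\big)^2 .
$$
Given $\Phi_m$, the variable $\hat h_{jj'}$ is an average of $N$ IID terms with mean $h(X_j,X_{j'})$ and second moment $v(X_j,X_{j'})$. Thus
$$
\mathrm E(W_j\mid\Phi_m)\le\frac2{mN}\sum_{j':\,j<j'<m}v(X_j,X_{j'}). \tag{A3}
$$

*Case (II).* By (A3) and (B), $\mathrm E\,\Delta_{m,N}\le M/N$. Markov's inequality gives (i). In (ii), the series $\sum_m\Delta_{m,N(m)}$ has finite mean, so its terms tend to zero almost surely.

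*Case (I).* Since $\sum_xr(x,z)\Pi(\{x\})=1$, we have $0\le r\le b:=1/\min_x\Pi(\{x\})$. Fix $\varepsilon>0$. Given $\Phi_m$, the $W_j$ are independent and lie in $[0,2b^2]$. By (A3), each exceeds $\varepsilon$ with conditional probability at most $2b^2/(\varepsilon N)$.

If $\Delta_{m,N}>(1+2b^2)\varepsilon$, then at least $\varepsilon m$ of the $W_j$ exceed $\varepsilon$. Put $C=2^{1+1/\varepsilon}b^2/\varepsilon$. For $N\ge2C$, a union bound over sets of indices gives
$$
P\big(\Delta_{m,N}>(1+2b^2)\varepsilon\big)\le2^m\Big(\frac{2b^2}{\varepsilon N}\Big)^{\varepsilon m}=\Big(\frac CN\Big)^{\varepsilon m}.
$$
The sum of the right side over $m\ge2/\varepsilon$ is at most $(C/N)^2/(1-2^{-\varepsilon})$, which is summable in $N$. By the Borel–Cantelli lemma, almost surely only finitely many pairs with $m\ge2/\varepsilon$ and $N\ge2C$ satisfy $\Delta_{m,N}>(1+2b^2)\varepsilon$. Letting $\varepsilon\downarrow0$ along a sequence shows that $\Delta_{m,N}\to0$ almost surely as $\min(m,N)\to\infty$. $\square$

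### B.2. Proof of Theorem 3.2

The matrix $\hat S_m^{(N)}$ is a positive multiple of $\hat H_m^{(N)}$, so the estimator equals $\lambda(\hat H_m^{(N)})/\lambda_0(\hat H_m^{(N)})$. We have just shown that $\lambda(\hat H_m^{(N)})\to\lambda(K)$ in $\ell_2$, almost surely or in probability as appropriate. The map $a\mapsto a/a_0$ on $\ell_2$ is continuous at $\lambda(K)$ and fixes it, because $\lambda_0=1$. $\square$

### B.3. Proof of Theorem 3.3

As in B.1 and B.2, it suffices to show that $\Delta_{m,N(m)}\to0$. Integrating (4) first in $x$ and using (2), we find
$$
\iint v\,d\Pi\,d\Pi=\tau. \tag{A4}
$$

Next, $\lambda_1<1$. Indeed, if $K\phi=\phi$, then the stationary chain satisfies $\mathrm E(\phi(X_1)-\phi(X_0))^2=2\langle\phi,\phi-K\phi\rangle=0$. So $\phi(X_j)$ does not depend on $j$, and the LLN shows that $\phi$ is constant almost everywhere.

For the stationary chain and $d\ge1$, the density of $(X_j,X_{j+d})$ with respect to $\Pi\otimes\Pi$ is the kernel $h_d$ of $K^d$. By (3) and Bessel's inequality, $\sum_i\lambda_i\phi_i(x)^2\le h(x,x)$ almost everywhere. The spectral expansion and the Cauchy–Schwarz inequality now give, almost everywhere,
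$$
h_d(x,y)=1+\sum_{i\ge1}\lambda_i^d\phi_i(x)\phi_i(y)\le1+\lambda_1^{d-1}\sqrt{h(x,x)\,h(y,y)}, \tag{A5}
$$
with the convention $0^0=1$.

Let $w$ be the density of $X_0$ with respect to $\Pi$. For $L>0$, define
$$
A_{L,m}=\Big\{w(X_0)\le L,\ \max_{j<m}h(X_j,X_j)\le Lm\Big\},\qquad\Omega_L=\bigcap_{m\ge1}A_{L,m}.
$$
The averages $m^{-1}\sum_{j<m}h(X_j,X_j)$ are almost surely finite and convergent, hence bounded. Therefore $P(\Omega_L)\to1$ as $L\to\infty$.

The law of our chain has density $w(X_0)$ with respect to that of the stationary chain. So, for $j<j+d<m$, (A4) and (A5) give
$$
\mathrm E\big[v(X_j,X_{j+d})\,\mathbf 1_{A_{L,m}}\big]\le L\tau\big(1+Lm\lambda_1^{d-1}\big).
$$
The event $A_{L,m}$ contains $\Omega_L$ and is determined by $\Phi_m$. Applying (A3) on this event and summing over $j$ and $d$, we obtain
$$
\mathrm E\big[\Delta_{m,N}\,\mathbf 1_{\Omega_L}\big]\le\frac{L\tau}N\Big(1+\frac{2L}{1-\lambda_1}\Big).
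$$
The argument for Case (II) therefore applies to $\Delta_{m,N(m)}\mathbf 1_{\Omega_L}$ for each $L$. Letting $L\to\infty$ through the integers finishes the proof. $\square$

## C. Proofs for Section 4

**Proof of Proposition 4.1.** Here $r(y,z)=\sqrt2\exp\{y^2-2(y-z)^2\}$. Integrating its square over $z\sim\mathrm N(x/2,1/8)$ gives
$$
v(x,y)=\sqrt2\,\exp\big(2xy-x^2/2\big).
$$
By (4), $\iint r^2\,d\Pi\,d\Pi^*=\iint v\,d\Pi\,d\Pi=\sqrt2\int e^{x^2/2}\,d\Pi(x)=2$. Hence, by (2), $K$ is trace class with $\tau=2$.

Given $X_2=x$, we have $X_3\sim\mathrm N(x/2,3/8)$, so
$$
\mathrm E\big[v(X_2,X_3)\mid X_2=x\big]=\sqrt2\,e^{5x^2/4}.
$$
Given $X_0=x_0$, we have $X_2\sim\mathrm N(x_0/4,15/32)$, whose density is proportional to $\exp\{-\tfrac{16}{15}(x-x_0/4)^2\}$. Since $5/4>16/15$, it follows that $\mathrm E[v(X_2,X_3)\mid X_0=x_0]=\infty$ for every $x_0$. Thus (B) fails for every initial distribution. $\square$
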